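# Evaluating All Target Policies at Once: A Convergence Threshold for Off-Policy LSTD(λ) and Exact Minimax Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simultaneous evaluation of a class of randomized target policies in discounted Markov decision processes (MDP) with finitely many actions. Policies act on observations, and several states may share an observation. We show that Rényi capacities of the class determine what is possible.

First, consider countable MDP with bounded costs and basis functions, under a behavior policy that tries every action and induces an irreducible, positive recurrent chain. Off-policy LSTD(λ) with discount factor $\alpha$ converges almost surely, uniformly over the class, if $\lambda\alpha c_\infty<1$, where $c_\infty$ is an explicit capacity. If $\lambda\alpha c_\infty>1$, uniform convergence fails in some such MDP. It holds for all $\lambda$ and $\alpha$ exactly when the class is online learnable.

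Second, for every class of finite pseudo-dimension, we determine the exact exponent of the minimax evaluation error over finite MDP with restarts. We do so both for behavior policies chosen in advance and for adaptive exploration. The two exponents agree for linear $\epsilon$-greedy policies, but they differ for a class of pseudo-dimension one.

**Keywords:** Markov decision processes, temporal difference methods, importance sampling, uniform convergence, minimax rates, Rényi capacity

## 1 Introduction

We consider off-policy learning, in which data generated by a behavior policy are used to evaluate other policies. Its appeal for policy search is that one data set can serve many candidates. The candidates are then chosen after the data have been seen, so the estimates must be accurate for a whole class $\Pi$ of target policies at the same time.

The convergence theory of off-policy temporal difference methods treats one target policy at a time. Bertsekas and Yu [BY09] proved convergence of the least squares algorithm LSTD(λ) when $\lambda\alpha$ times the largest importance ratio is below one. Yu [Yu10] removed this restriction for finite MDP and raised the questions of noncompact spaces and finite-sample behavior. Later work covers unconstrained stochastic approximation algorithms (Liu et al. [LCZ25], Mahadevan et al. [MCLZ26]). Yu's theorem has also been used for policy search along one trajectory (Joseph and Bhatnagar [JB18]).

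We ask two questions about large state spaces. For which classes does LSTD(λ) converge uniformly? How accurately can any method evaluate the whole class?

The answers involve two families of constants, indexed by an order $s$. The constant $c_s$ is the largest exponentiated Rényi capacity of a set of action distributions on which $\Pi$ can branch indefinitely. The constant $v_s\le c_s$ is the growth rate of a multistep capacity. Under the assumptions of Section 2 we prove the following.

1. LSTD(λ) converges uniformly over $\Pi$ if $\lambda\alpha c_\infty<1$, and it can fail to do so if $\lambda\alpha c_\infty>1$ (Theorem 3.1). No condition on the size of $\Pi$ is needed.

2. Let $\Pi$ have finite pseudo-dimension, and allow $n$ transitions with restarts. With behavior policies chosen in advance, the minimax error over finite MDP is $n^{-(1-1/s)+o(1)}$, where $s$ is the largest order in $[1,2]$ with $\alpha c_s\le1$ (Theorem 3.2).

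3. With adaptive exploration, the same formula holds with $v_s$ in place of $c_s$ (Theorem 3.3). This exponent can be strictly better (Prop. 4.2).

4. Uniform convergence of LSTD(λ) for all $\lambda,\alpha$ is equivalent to online learnability of $\Pi$. For finite pseudo-dimension, so is the rate $n^{-1/2+o(1)}$ for all $\alpha$ (Theorem 4.1).

For linear $\epsilon$-greedy policies, $c_\infty$ equals the largest importance ratio under uniform exploration (Prop. 4.1). The restriction of [BY09], unnecessary for each single policy, is thus the true threshold for this class.

Uniform evaluation bounds go back to Kearns et al. [KMN99], whose sample sizes are exponential in the horizon. Mansour [Man99] connected policy search with mistake bounds. Peshkin and Mukherjee [PM01] proposed choosing the behavior policy by minimax sequential prediction. These are upper bounds.

Jia et al. [JLR+23] characterize policy search with a simulator for deterministic policies and a finite horizon. They leave randomized policies for future work. Their policies are defined on the states themselves, which gives a different minimax problem from ours. The preprint [arX26] continues that line; we have not compared its results with ours in detail. Multiple-policy evaluation has also been analyzed through state-action visitation distributions (Chen et al. [CPP24]). Hu and Wager [HW21] obtain rates slower than $n^{-1/2}$ for one target policy under partial observation. To our knowledge, the threshold and the exact exponents for general randomized classes are new.

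Our proofs borrow several tools. Lemma 3.1 combines list prediction (Moran et al. [MSTY23]) with the guessing of mistake times (Ben-David et al. [BPS09]). Lemma 3.4 uses the backward recursion of contextual normalized maximum likelihood (Liu et al. [LAR24]), with a different terminal value. Our adaptive procedure uses smoothed importance weights (cf. Metelli et al. [MRR21]) and clips them layer by layer (cf. Huang et al. [HCJ23]).

Section 2 gives the definitions. Section 3 proves the threshold and the two exponents. Section 4 treats online learnability and examples, and Section 5 lists open questions.

## 2 Notation and Background

Let $A$ be a set of $k\ge2$ actions, and let $\Delta$ be the simplex on $A$ with the maximum norm. Let $\mathcal X$ be a set of observations. The class $\Pi$ is a nonempty set of maps $x\mapsto\pi(\cdot|x)\in\Delta$. We fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\lambda\alpha$.

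An MDP has a countable state space, an initial distribution, and a joint law of cost and next state for each state and action. It also has a map from states to $\mathcal X$, which need not be injective.

A *word* of length $t$ is $h=(x_1,a_1,\dots,x_t,a_t)$. We put $\pi(h)=\prod_j\pi(a_j|x_j)$. For a behavior policy $\mu$, which may depend on the preceding word, $\mu(h)$ is defined in the same way.

Let $p(h)$ be the probability of seeing $x_1,\dots,x_t$ when the actions of $h$ are applied. Then $\mu$ generates $h$ with probability $p(h)\mu(h)$. The conditional mean $\bar g(h)$ of the last cost does not depend on $\mu$. We write
$$\langle f\rangle_t=\sum_{|h|=t}p(h)f(h).$$
The number $p(hxa)$ does not depend on $a$, and $\sum_xp(hxa)=p(h)$. In particular $\langle\mu\rangle_t=1$.

A *tree* $\mathbf x$ assigns an observation to every finite action sequence. It generates a set $\mathcal H_t(\mathbf x)$ of $k^t$ words of length $t$. Cut at a finite depth, it is a deterministic MDP whose state is the sequence of past actions.

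**The algorithm.** For LSTD(λ) we use the following condition.

**Assumption 2.1.** *The behavior policy $\mu^o(a|i)$ is stationary and positive for all states $i$ and actions $a$. The state chain $\{i_t\}$ is irreducible and positive recurrent, with invariant law $\xi$. The costs $g_t=g(i_t,a_t,i_{t+1})$ and the vector of basis functions $\phi(i)$ are bounded.*

Let $\rho_t=\pi(a_t|x_t)/\mu^o(a_t|i_t)$, $Z_0=\phi(i_0)$ and $Z_t=\beta\rho_{t-1}Z_{t-1}+\phi(i_t)$. The algorithm solves $C_t^\pi r+b_t^\pi=0$, where
$$b_t^\pi=\frac1t\sum_{j<t}Z_j\rho_jg_j,\qquad C_t^\pi=\frac1t\sum_{j<t}Z_j\big(\alpha\rho_j\phi(i_{j+1})-\phi(i_j)\big)'.$$
The coefficients of the projected Bellman equation are
$$\bar b^\pi=\sum_{l\ge0}\beta^lE^\pi_\xi[\phi(i_0)g_l],\qquad \bar C^\pi=\sum_{l\ge0}\beta^lE^\pi_\xi\big[\phi(i_0)(\alpha\phi(i_{l+1})-\phi(i_l))'\big].$$

**The minimax problem.** Here MDP are finite, of arbitrary size, with costs in $[0,1]$. The normalized cost of $\pi$ is
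$$J(\pi)=\sum_{t\ge1}\langle u_\pi\bar g\rangle_t,\qquad u_\pi(h)=(1-\alpha)\alpha^{|h|-1}\pi(h).$$
A *procedure* runs episodes from the initial distribution, with at most $n$ transitions in total. It sees observations, actions and costs, and returns a function $\hat J$ on $\Pi$. It has *error $\varepsilon$* if, in every MDP, $\sup_\pi|\hat J(\pi)-J(\pi)|\le\varepsilon$ with probability at least $3/4$.

Let $R_n^{\rm ad}$ be the infimum of the achievable errors. Let $R_n^{\rm pre}$ be the infimum over *preassigned* procedures. These fix the length and the behavior policy of every episode before seeing any data. Their behavior policies may still use the entire history of the current episode. We impose no limit on computation.

**Assumption 2.2.** *The class $\Pi$ has pseudo-dimension at most $d$, with $1\le d<\infty$. That is, the sets $\{(x,a,u):\pi(a|x)>u\}$, $\pi\in\Pi$, have VC dimension at most $d$.*

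Fix $M$ pairs $(x,a)$ and a number $\gamma$ with $1/\gamma$ an integer. By Sauer's lemma, $\Pi$ splits into at most
$$(M/\gamma+1)^d\tag{1}$$
groups, within which policies differ by at most $\gamma$ on these pairs.

**Capacities.** Throughout, $s\in[1,\infty]$ and $\theta=1-1/s$ are linked. For nonempty $K\subset\Delta$ put
$$c_s(K)=\inf_{\mu\in\Delta,\ \mu>0}\ \sup_{q\in K}\|q/\mu\|_{L^s(\mu)}.$$
For finite $K$ we have
$$c_s(K)=\max_w\sum_a\Big(\sum_{q\in K}w(q)q(a)^s\Big)^{1/s}\quad(s<\infty),\qquad c_\infty(K)=\sum_a\max_{q\in K}q(a),\tag{2}$$
where $w$ ranges over distributions on $K$. This is the equality of Rényi radius and capacity (Sibson [Sib69], Csiszár [Csi95]); it follows from the minimax theorem and Hölder's inequality. Thus $1\le c_s(K)\le k^\theta$. Moreover $c_s(K)>1$ if $s>1$ and $|K|\ge2$.

**Definition 2.1.** Let $K\subset\Delta$ be finite and nonempty, and let $\eta>0$. Every nonempty class *shatters $K$ to depth $0$ within $\eta$*. A class $\Pi'$ does so to depth $m$ if there is an $x$ such that, for each $q\in K$, the class $\{\pi\in\Pi':\|\pi(\cdot|x)-q\|\le\eta\}$ does so to depth $m-1$. We call $K$ *persistent* if $\Pi$ shatters it to every depth within every $\eta$. We put
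$$c_s=\sup\{c_s(K):K\text{ persistent}\}.$$

Each singleton $\{\pi(\cdot|x)\}$ is persistent, so $c_s\ge1$. Nonempty subsets of persistent sets are persistent.

A *prior* $w$ is a finitely supported distribution on $\Pi$. We write $\|\cdot\|_{s,w}$ for the $L^s(w)$ norm in the variable $\pi$. For $s<\infty$ let
$$V_t=\sup_{w,\mathbf x}\sum_{h\in\mathcal H_t(\mathbf x)}\|\pi(h)\|_{s,w}.$$
Take a word $h$ of a tree and a set $E\subset\Pi$. Applying the definition to the prior proportional to $w(\pi)\pi(h)^s\mathbf 1_E$ gives
$$\sum_{\ell}\|\pi(\ell)\mathbf 1_E\|_{s,w}\le V_j\,\|\pi(h)\mathbf 1_E\|_{s,w},\tag{3}$$
where $\ell$ runs over the $j$-step extensions of $h$ in the tree. Hence $V_{t+j}\le V_tV_j$, and we may define
$$v_s=\lim_tV_t^{1/t}=\inf_tV_t^{1/t}.$$
Hölder's inequality gives $V_1\le k^\theta$, so $1\le v_s\le k^\theta$.

An $L^s$ norm is log-convex in $1/s$. Sums, suprema and limits preserve this property. Therefore $\log c_s$ and $\log v_s$ are convex in $\theta\in[0,1)$ and lie between $0$ and $\theta\log k$. They are continuous, and strictly increasing wherever they are positive. Define the positive numbers
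$$\theta_{\rm pre}=\max\{\theta\le\tfrac12:\alpha c_s\le1\},\qquad \theta_{\rm ad}=\max\{\theta\le\tfrac12:\alpha v_s\le1\}.$$

## 3 Main Results

We first construct one behavior policy that serves the whole class. We use it to analyze LSTD(λ) and preassigned procedures, and then turn to adaptive procedures.

### 3.1 Some Properties of Importance Weights

**Lemma 3.1.** *Let $s\in(1,\infty]$ and $c>c_s$. There are constants $D<\infty$ and $\mu_0>0$ with the following property. For every $m$ there is a behavior policy $\mu$ such that, for all $\pi\in\Pi$, all $t\le m$ and all words $h$ of length $t$, we have $\mu(h)\ge\mu_0^t$ and*

*(i) if $s<\infty$, then $\langle\pi^s\mu^{1-s}\rangle_t^{1/s}\le(m+1)^Dc^t$ in every MDP;*

*(ii) if $s=\infty$, then $\pi(h)\le(m+1)^Dc^t\mu(h)$.*

*Proof.* Consider a finite partition of $\Delta$ into cells. For a cell $y$ and $\Pi'\subset\Pi$, let $\Pi'_{x,y}=\{\pi\in\Pi':\pi(\cdot|x)\in y\}$. Define shattering of a nonempty set $I$ of cells as in Definition 2.1, using the classes $\Pi'_{x,y}$, $y\in I$. Let $\dim_I(\Pi')$ be the supremum of the depths to which $\Pi'$ shatters $I$. Call $I$ *unbounded* if $\dim_I(\Pi)=\infty$, and *bounded* otherwise.

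We first show that for some partition, every unbounded $I$ has $c_s(\bigcup I)<c$. Suppose not. Then there are partitions with mesh tending to zero and unbounded sets $I_j$ with $c_s(\bigcup I_j)\ge c$. Along a subsequence, the closures of $\bigcup I_j$ converge in the Hausdorff metric to a compact set $K$.

Let $K'\subset K$ be a finite $\eta$-net. Given any tolerance, for large $j$ each point of $K'$ has a cell of $I_j$ lying entirely within that tolerance of it. So $K'$ is persistent. Also, $\bigcup I_j$ lies within $2\eta$ of $K'$ for large $j$. Replace a candidate $\mu$ for $K'$ by $(1-\sqrt\eta)\mu+\sqrt\eta/k$. The triangle inequality then gives
$$c_s\big(\textstyle\bigcup I_j\big)\le c_s/(1-\sqrt\eta)+2k\sqrt\eta .$$
This is a contradiction for small $\eta$.

Fix such a partition, with $P$ cells. For each unbounded $I$ choose $\mu_I>0$ with $\|q/\mu_I\|_{L^s(\mu_I)}\le c$ for all $q\in\bigcup I$. For nonempty $\Pi'$ define
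$$\Psi(\Pi')=\sum_{I\text{ bounded}}\dim_I(\Pi'),\qquad I(\Pi',x)=\{y:\Pi'_{x,y}\ne\emptyset,\ \Psi(\Pi'_{x,y})=\Psi(\Pi')\},$$
and put $I(\emptyset,x)=\emptyset$.

The set $I=I(\Pi',x)$ is empty or unbounded. Indeed, suppose it is bounded. Each term of $\Psi$ is monotone in the class, so $\dim_I(\Pi'_{x,y})=\dim_I(\Pi')$ for all $y\in I$. Then $\Pi'$ shatters $I$ to depth $\dim_I(\Pi')+1$, which is impossible.

A *guess* $e$ is a set of at most $\Psi(\Pi)$ pairs $(t,y)$ with distinct times $t\le m$. The number $M$ of guesses is at most $(mP+1)^{\Psi(\Pi)}\le(m+1)^D$, with $D=P\Psi(\Pi)$.

A guess produces a list of cells at each time, starting from $\Pi'=\Pi$:

- If $(t,y)\in e$, the list is $\{y\}$, and $\Pi'$ is replaced by $\Pi'_{x_t,y}$.
- Otherwise the list is $I(\Pi',x_t)$, and $\Pi'$ is unchanged.

Let $\mu_e$ play $\mu_I$ when the current list $I$ is unbounded, and play uniformly otherwise.

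Say that $e$ *fits* $(\pi,h)$ if the cell of $\pi(\cdot|x_j)$ belongs to the list at every step $j$ of $h$. Some guess always fits. To build it, record each time at which the cell of $\pi$ lies outside $I(\Pi',x_j)$, together with that cell. The policy $\pi$ stays in $\Pi'$, and each record lowers $\Psi(\Pi')$ by at least one.

All lists of a fitting guess are unbounded. For a singleton list, this follows by repeating the same observation. Whether $e$ fits $(\pi,hxa)$ does not depend on $a$, and fitting passes to prefixes. Induction on $t$ therefore gives, for $s<\infty$,
$$\sum_{|h|=t,\ e\text{ fits }(\pi,h)}p(h)\pi(h)^s\mu_e(h)^{1-s}\le c^{st}.$$
For $s=\infty$ it gives $\pi(h)\le c^t\mu_e(h)$ whenever $e$ fits.

Let $\mu$ draw $e$ uniformly and then follow $\mu_e$. Then $\mu(h)\ge\mu_e(h)/M$, which proves (ii). Summing the last display over $e$ gives $\langle\pi^s\mu^{1-s}\rangle_t\le M^sc^{st}$, which proves (i). Finally, take $\mu_0$ to be the least of $1/k$ and the numbers $\mu_I(a)$. □

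Apply (i) in a tree, with $m=t$. Hölder's inequality gives
$$\sum_h\|\pi(h)\|_{s,w}\le\Big(E_w\sum_h\pi(h)^s\mu(h)^{1-s}\Big)^{1/s}\le(t+1)^Dc^t,$$
so $v_s\le c_s$. From (ii), for each $c>c_\infty$ there is a $D$ such that in every MDP
$$\big\langle\sup_\pi\pi(\cdot)\big\rangle_t\le(t+1)^Dc^t,\qquad t\ge0.\tag{4}$$

### 3.2 Uniform Almost Sure Convergence

**Theorem 3.1.** *Let $\Pi$ be any class.*

*(i) If $\lambda\alpha c_\infty<1$, then under Assumption 2.1, from every initial state,*
$$\sup_{\pi\in\Pi}\big(\|b_t^\pi-\bar b^\pi\|+\|C_t^\pi-\bar C^\pi\|\big)\to0\quad a.s.$$

*(ii) If $\lambda\alpha c_\infty>1$, there is an MDP satisfying Assumption 2.1, with uniform $\mu^o$ and $g\equiv\phi\equiv1$, in which $\sup_\pi b_t^\pi\to\infty$ a.s. Every projected equation has the solution $1/(1-\alpha)$. Yet almost surely, for every $B$ and all large $t$, the LSTD(λ) equation of some $\pi\in\Pi$ has no solution in $[0,B]$.*

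*Proof.* (i) Since $\xi$ charges every state, it suffices to treat the stationary chain. Let $O_{j,l}=(i_j,a_j,\dots,a_{j+l},i_{j+l+1})$. Expanding the traces gives
$$[\,b_t^\pi,\ C_t^\pi\,]=\frac1t\sum_{j+l<t}\beta^lf_l^\pi(O_{j,l}),$$
where
$$f_l^\pi(O_{0,l})=\phi(i_0)\,\rho_0\cdots\rho_{l-1}\,\big[\,\rho_lg_l,\ (\alpha\rho_l\phi(i_{l+1})-\phi(i_l))'\,\big].$$
By a change of measure, $[\bar b^\pi,\bar C^\pi]=\sum_l\beta^lEf_l^\pi$.

Put $\bar f_l=\sup_\pi\|f_l^\pi\|$. The expectation of $\sup_\pi\rho_0\cdots\rho_{l-1}$ equals $\langle\sup_\pi\pi(\cdot)\rangle_l$ for the initial law $\xi$. Hence (4), with $c_\infty<c$ and $\beta c<1$, gives $\sum_l\beta^lE\bar f_l<\infty$.

There are countably many pairs $(l,o)$. Let
$$\nu_t(l,o)=t^{-1}\#\{j:j+l<t,\ O_{j,l}=o\},\qquad \nu(l,o)=\mathbf P(O_{0,l}=o).$$
By the ergodic theorem, almost surely $\nu_t\to\nu$ pointwise and
$$\sum_{l,o}\beta^l\bar f_l(o)\nu_t(l,o)\le\frac1t\sum_{j<t}\sum_{l\ge0}\beta^l\bar f_l(O_{j,l})\longrightarrow\sum_{l,o}\beta^l\bar f_l(o)\nu(l,o).$$
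Scheffé's lemma yields $\sum_{l,o}\beta^l\bar f_l(o)|\nu_t(l,o)-\nu(l,o)|\to0$. This sum bounds the error for every $\pi$.

(ii) Choose a persistent $K$ with $\zeta=\log(\beta c_\infty(K))>0$. For each action $a$, let $q_a\in K$ attain $\bar q(a)=\max_{q\in K}q(a)$.

For each $m\ge1$, shatter $K$ to depth $m$, and let action $a$ lead to the branch of $q_a$. This defines a tree of depth $m$. With a small enough tolerance, each of its words of length $m$ satisfies $\pi(h)\ge\frac12\prod_j\bar q(a_j)$ for some $\pi\in\Pi$.

Add a state from which the process enters the $m$th tree with probability proportional to $m^{-3}$. The process returns to this state after $m$ actions. Under uniform behavior the cycles are i.i.d. with finite mean length, so Assumption 2.1 holds.

Let $Q=\bar q/c_\infty(K)\in\Delta$ and $H=\sum_aQ(a)\log(kQ(a))\ge0$. Call $(a_1,\dots,a_m)$ *typical* if
$$\Big|\sum_j\log(kQ(a_j))-mH\Big|\le m\zeta/4.$$
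By the law of large numbers under $Q$, typical sequences have uniform probability at least $\frac12e^{-m(H+\zeta/4)}$ for large $m$. On a typical passage through the $m$th tree, some policy has
$$\beta^m\prod_j\rho_j\ge\tfrac12e^{m(H+3\zeta/4)}.$$
Since $Z_j\ge1$ and all terms are nonnegative, the same lower bound holds for $t\,b_t^\pi$ at every later time $t$.

Put $n_m=\lceil e^{m(H+\zeta/2)}\rceil$. The probability that the first $n_m$ cycles contain no such passage is at most $\exp(-{\rm const}\cdot m^{-3}e^{m\zeta/4})$, which is summable. So almost surely such a passage occurs for all large $m$.

Between the ends of cycles $n_m$ and $n_{m+1}$ we have $t=O(n_m)$ almost surely. On this interval $\sup_\pi b_t^\pi\ge{\rm const}\cdot e^{m\zeta/4}$, which tends to infinity.

Finally, $\beta\rho_jZ_j=Z_{j+1}-1$ and $Z_t\ge Z_0$ give $\sum_{j<t}Z_j\le\beta tb_t^\pi+t$. Hence $C_t^\pi\ge(\alpha-\beta)b_t^\pi-1\ge-1$. It follows that $C_t^\pi r+b_t^\pi>0$ for $0\le r<b_t^\pi$. On the other hand, $\bar b^\pi=1/(1-\beta)$ and $\bar C^\pi=-(1-\alpha)/(1-\beta)$. □

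**Remark 3.1.** A persistent pair produces arbitrarily many policies at a fixed mutual distance in the supremum norm. So totally bounded classes have $c_\infty=1$. This includes a single policy, and also the class of all policies on a finite observation set. In the MDP of part (ii), LSTD(λ) therefore converges for each fixed policy. It fails only for policies chosen from the data. □

### 3.3 Behavior Policies Chosen in Advance

We need two standard statistical facts. Write $\hat E$ for the mean over $N$ i.i.d. samples. In our applications the MDP is finite, and the functions depend continuously on finitely many values of $\pi$. All suprema are therefore measurable.

**Lemma 3.2.** *Let $\mathcal Y$ be a class of functions with $0\le Y\le B$ and $EY^2\le\sigma^2$. Let $L\ge1$. Suppose that on every sample, some subset of at most $e^L$ members approximates each member within $2/N$ at all sample points. Then, for an absolute constant $\kappa$,*
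$$E\sup_Y|\hat EY-EY|\le\kappa\Big(\sigma\sqrt{L/N}+(BL+1)/N\Big).$$

*Proof.* We use symmetrization, contraction and the sub-Gaussian maximal inequality [BLM13]. Let $\mathcal R$ be the expected supremum of the absolute Rademacher averages of $\mathcal Y$. The left side is at most $2\mathcal R$. The maximal inequality gives
$$\mathcal R\le2/N+\big(4L\,E\sup_Y\hat EY^2/N\big)^{1/2}.$$
Symmetrization and contraction give $E\sup_Y\hat EY^2\le\sigma^2+8B\mathcal R$. Solving for $\mathcal R$ proves the claim. □

**Lemma 3.3.** *Cut a tree at depth $m$, add an absorbing state, and let all costs be independent Bernoulli$(1/2)$ variables. Consider a procedure with error $\varepsilon$. Let $\bar N(h)$ be the expected number of its episodes that begin with $h$ in this MDP. Then for every $\pi\in\Pi$ and every $[0,1]$-valued function $\delta$ on the tree's words of lengths $1,\dots,m$,*
$$\sum_hu_\pi(h)\delta(h)\le8\varepsilon\Big(1+\sum_h\bar N(h)\delta(h)^2\Big).$$

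*Proof.* Let $S=\sum_h\bar N(h)\delta(h)^2$. Form a second MDP by lowering the mean cost at each $h$ by $\delta(h)/(4(1+S))$.

For $0\le z\le1/4$, the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2-z)$ is at most $8z^2/3$. By the chain rule, the relative entropy between the two laws of the data is at most $S/(6(1+S)^2)\le1/24$. By Pinsker's inequality their total variation distance is below $1/2$.

The two events on which $\hat J(\pi)$ is accurate therefore intersect. So the two values of $J(\pi)$ differ by at most $2\varepsilon$, which is the claim. □

**Theorem 3.2.** *Under Assumption 2.2, $R_n^{\rm pre}=n^{-\theta_{\rm pre}+o(1)}$.*

*Proof. Upper bound.* Let $0<\theta<\theta_{\rm pre}$, so that $c_s<1/\alpha$. Run $N$ episodes of length $m=\lceil\log N/(1-\alpha)\rceil$ with the policy of Lemma 3.1 for $c=1/\alpha$.

Let $h_t$ be the prefix of length $t$ of an episode. Put $T_{\pi,t}=\alpha^t\pi(h_t)/\mu(h_t)$ and $M=(m+1)^{Ds}$. Then $ET_{\pi,t}^s\le M$. With $B=N^{1/s}$, define
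$$\hat J(\pi)=\frac{1-\alpha}\alpha\sum_{t\le m}\hat E\big[\min(T_{\pi,t},B)\,g_t\big].$$
Each term has bias at most $MB^{1-s}=MN^{-\theta}$. The variable being averaged has second moment at most $MB^{2-s}$.

By (1) with $\gamma$ of order $\mu_0^m/(mN)$, Lemma 3.2 applies with $L=O(\log N)$. The expected uniform deviation of each term is then $N^{-\theta}(\log N)^{O(1)}$. The neglected tail is at most $\alpha^m\le1/N$. Since $Nm$ transitions are used, Markov's inequality gives $R_n^{\rm pre}\le n^{-\theta+o(1)}$.

*Lower bound.* Lemma 3.3 with $\delta\equiv n^{-1/2}$ and $m\to\infty$ gives $R_n^{\rm pre}\ge n^{-1/2}/16$. This settles the case $\theta_{\rm pre}=1/2$.

Otherwise let $\theta_{\rm pre}<\theta<1/2$. Choose a persistent $K$ such that $c=c_s(K)>1/\alpha$, and let $w$ attain the maximum in (2). Put $\bar q(a)=(\sum_qw(q)q(a)^s)^{1/s}$.

Shatter $K$ to depth $m$ within $\eta$. Draw $y=(y_1,\dots,y_m)\in K^m$ with i.i.d. entries of law $w$. Following this branch gives observations $x_t$ that depend only on $y_1,\dots,y_{t-1}$. It also gives a policy $\pi_y$ with $\|\pi_y(\cdot|x_t)-y_t\|\le\eta$ for all $t$.

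Let $\mathbf x_y$ be the tree that shows $x_t$ at time $t$ whatever the actions. With the convention $0/0=0$, define
$$\iota_t=\prod_{j\le t}\big(y_j(a_j)/\bar q(a_j)\big)^s,\qquad\tau=\min\{t:\iota_t\ge n\},$$
where $n\ge2$. Let $\delta_y$ be the indicator of the words that end at time $\tau$.

Consider one episode of a preassigned procedure, with $y$ random. Then $y_t$ is independent of the earlier labels and of the episode's history up to and including $a_t$. So $\iota_t$ is a nonnegative supermartingale starting at one. It reaches $n$ with probability at most $1/n$. There are at most $n$ episodes, so $E_y\sum_h\bar N(h)\delta_y(h)\le1$. Averaging Lemma 3.3 over $y$ gives
$$E_y\sum_hu_{\pi_y}(h)\delta_y(h)\le16\varepsilon.\tag{5}$$

Now let the pairs $(y_j,a_j)$ be i.i.d. with law $Q(q,a)=w(q)q(a)^s\bar q(a)^{1-s}/c$, taken to be zero where $q(a)=0$. On the support of $Q$,
$$\prod_{j\le t}w(y_j)y_j(a_j)=c^t\iota_t^{-\theta}\prod_{j\le t}Q(y_j,a_j).\tag{6}$$
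Summing (6) gives $E_Q\iota_t^{-\theta}=c^{-t}\to0$. Hence $\tau<\infty$ almost surely under $Q$. Also $\iota_\tau\le n/w_*$, where $w_*$ is the least positive weight of $w$.

Let $\eta\to0$ and then $m\to\infty$ in (5). By (6),
$$16\varepsilon\ge\frac{1-\alpha}\alpha E_Q\big[(\alpha c)^\tau\iota_\tau^{-\theta}\big]\ge(1-\alpha)(w_*/n)^\theta.$$
Letting $\theta$ tend to $\theta_{\rm pre}$ in both bounds completes the proof. □

### 3.4 Adaptive Exploration

An adaptive procedure would learn the sequence $y$ above from its first episode. We therefore need a different quantity. For a prior $w$ and a function $f\ge0$ on $\Pi$, put
$$[f]_{w,n}=\max\{E_w[f\delta]:0\le\delta\le1,\ E_w\delta^2\le1/n\},$$
and define
$$\Lambda_n=\sup_{w,\mathbf x}\sum_{t\ge1}\sum_{h\in\mathcal H_t(\mathbf x)}[u_\pi(h)]_{w,n}.$$
The weights $u_\pi(h)$ sum to one over a tree, so $n^{-1/2}\le\Lambda_n\le1$.

We show first that $\Lambda_n$ describes the adaptive minimax error at every sample size, up to factors polynomial in $k$, $d$ and $\log n/(1-\alpha)$. We then compute its exponent.

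Let $\psi(f,\omega)=f^2/(f+\omega)$ for $f,\omega\ge0$, with $\psi(0,0)=0$. This function is nonincreasing in $\omega$. Both $\psi$ and $f-\psi$ are nondecreasing and 1-Lipschitz in $f$. Moreover,
$$0\le f-\psi\le\min(f,\omega),\qquad(f-\psi)^2\le\omega\psi.\tag{7}$$

**Lemma 3.4.** *For every prior $w$ and every $t$, there is a behavior policy $\mu$ such that in every MDP*
$$E_w\big\langle\psi(u_\pi,n\Lambda_n\mu)\big\rangle_t\le\Lambda_n.$$

*Proof.* Let $W(h)=[u_\pi(h)]_{w,n}$ for $|h|=t$. For shorter words let $W(h)=\sup_x\sum_aW(hxa)$. Nearly maximizing observations form a tree, so $W(\emptyset)\le\Lambda_n$.

Let $\mu(a|h,x)$ be proportional to $W(hxa)$, and uniform if all these values vanish. By induction on the length, $W(h)\le\Lambda_n\mu(h)$.

Fix $h$ of length $t$, and write $f=u_\pi(h)$ and $W=W(h)$. We claim that $S:=E_w\psi(f,nW)\le W$. If $W=0$, then $f=0$ almost surely and the claim is clear. Otherwise put $\delta=f/(f+nW)$. Then $E_w[f\delta]=S$ and $E_w\delta^2\le S/(nW)$. If $S>W$, the function $\delta\sqrt{W/S}$ is admissible in the definition of $W$. This gives $W\ge\sqrt{WS}>W$, a contradiction.

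Hence $E_w\psi(u_\pi(h),n\Lambda_n\mu(h))\le\Lambda_n\mu(h)$. Multiply by $p(h)$ and sum over $h$. □

**Proposition 3.1.** *Let $n\ge2$ and $m=\lceil\log n/(1-\alpha)\rceil$.*

*(i) For every class, $R_n^{\rm ad}\ge\Lambda_n/16$.*

*(ii) Under Assumption 2.2, some procedure has error $3m^2\Lambda_n$ and uses at most $n(kdm)^{\kappa_1}$ transitions, where $\kappa_1$ is an absolute constant.*

*Proof.* (i) Fix $w$, $\mathbf x$ and a finite depth. Let $\delta_h(\pi)$ attain $[u_\pi(h)]_{w,n}$. Apply Lemma 3.3 to each $\pi$ with $\delta(h)=\delta_h(\pi)$, and average over $w$. Since $\sum_h\bar N(h)\le n$, the right side averages to at most $16\varepsilon$. Take the supremum over the depth, $w$ and $\mathbf x$.

(ii) Write $\Lambda=\Lambda_n$. For an integer $L$ and a large absolute integer $\kappa_0$, put
$$B=kLn\Lambda,\qquad N=\kappa_0km^2L^4n,\qquad\gamma=1/(NmLk^m).$$
Take the least $L\ge2$ with $(Nm/\gamma+1)^d<2^{L-1}$. Since $\log n\le m$, the logarithm of the left side is $O(d(m\log k+\log L))$. So $L$ is polynomial in $k,d,m$.

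*The procedure.* There are stages $t=1,\dots,m$. Stage $t$ starts with a known behavior policy $\nu$ and known functions $F_\pi$ on words of length $t$. We maintain the following properties for all $\pi,\pi'\in\Pi$:

- (a) $0\le F_\pi\le u_\pi$, and $|F_\pi(h)-F_{\pi'}(h)|\le\sum_j|\pi(a_j|x_j)-\pi'(a_j|x_j)|$;
- (b) $\nu\ge k^{-t}/L$ and $F_\pi\le B\nu$;
- (c) $\langle F_\pi^2/\nu\rangle_t\le6B\Lambda$.

For $t=1$ take $\nu$ uniform and $F_\pi=u_\pi$. The properties hold because $n\Lambda\ge n\Lambda^2\ge1$.

Stage $t$ draws $L$ fresh batches from $\nu$, each with $N$ episodes of length $t$. Put $Y_\pi=F_\pi/\nu$.

From the first batch compute $\hat J_t(\pi)=\hat E[Y_\pi g_t]$. Group the policies as in (1), using the pairs $(x,a)$ seen in this batch. Let $U_1$ contain one representative of each group, so that $|U_1|<2^{L-1}$. By (a) and (b), policies in the same group satisfy $|Y_\pi-Y_{\pi'}|\le1/N$ on the batch.

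For $j=1,\dots,L-1$ proceed as follows.

1. Let $\mu_j$ be the policy of Lemma 3.4 for the uniform prior on $U_j$. If $U_j$ is empty, take the uniform policy.
2. From a new batch, estimate $\ell_j(\pi)=\langle\psi(F_\pi,n\Lambda\mu_j)\rangle_t$ by $\hat E[\psi(F_\pi,n\Lambda\mu_j)/\nu]$.
3. Let $U_{j+1}$ consist of the members of $U_j$ whose estimate exceeds $3\Lambda$.

Let $\mu_L$ be the uniform policy. Put $\bar\mu=L^{-1}\sum_j\mu_j$, the policy that draws $j$ uniformly and follows $\mu_j$, and put $\omega=Ln\Lambda\bar\mu$. The next stage uses
$$F_\pi^+(hxa)=\alpha\big(F_\pi(h)-\psi(F_\pi(h),\omega(h))\big)\pi(a|x),\qquad\nu^+(hxa)=\bar\mu(h)/k.$$
Properties (a) and (b) carry over by (7) and the Lipschitz property of $f-\psi$.

The output is $\hat J=\sum_t\hat J_t$. At most $m^2LN$ transitions are used, which is within the stated bound.

*Accuracy of the batches.* Call the first batch of a stage *accurate* if the empirical means of all $Y_\pi g_t$ and all $|Y_\pi-Y_{\pi'}|$ are within $\Lambda$ of their expectations. Call a later batch accurate if all its estimates of $\ell_j$ are within $\Lambda$ of the true values.

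Condition on the past, and suppose that (c) holds. All the functions involved lie in $[0,B]$ and have second moments at most $12B\Lambda$. On any sample, the grouping argument gives $2/N$-covers with at most $4^L$ members.

For $\kappa_0$ large, Lemma 3.2 bounds the expected uniform deviation by $\Lambda/(4mL)$. So the batch is inaccurate with probability at most $1/(4mL)$.

*Preservation of (c).* Suppose that all batches of stage $t$ are accurate. Since $F_\pi\le u_\pi$, Lemma 3.4 shows that $\ell_j$ has mean at most $\Lambda$ over $U_j$. At least half of $U_j$ then has $\ell_j\le2\Lambda$ and is removed. Hence $U_L$ is empty.

Every representative $\pi'$ thus has $\ell_j(\pi')\le4\Lambda$ for some $j$. Since $\omega\ge n\Lambda\mu_j$, this gives $\langle\psi(F_{\pi'},\omega)\rangle_t\le4\Lambda$.

If $\pi'$ represents $\pi$, accuracy of the first batch gives $\langle|F_\pi-F_{\pi'}|\rangle_t\le\Lambda+1/N\le2\Lambda$. Therefore
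$$\langle\psi(F_\pi,\omega)\rangle_t\le6\Lambda\qquad\text{for all }\pi\in\Pi.\tag{8}$$
By (7) and (8),
$$\langle(F_\pi^+)^2/\nu^+\rangle_{t+1}\le k\big\langle\omega\,\psi(F_\pi,\omega)/\bar\mu\big\rangle_t\le6B\Lambda.$$
This is (c) for the next stage. Considering the first inaccurate batch, we conclude that all $mL$ batches are accurate with probability at least $3/4$.

*The error.* On this event, let $e_t=\langle u_\pi-F_\pi\rangle_t$ at stage $t$. Then $e_1=0$, and (8) gives $e_{t+1}\le\alpha(e_t+6\Lambda)$. Since $\alpha^m\le1/n\le\Lambda$,
$$|\hat J(\pi)-J(\pi)|\le\sum_{t\le m}(\Lambda+e_t)+\alpha^m\le3m^2\Lambda.\qquad\square$$

**Proposition 3.2.** *For every class, $\Lambda_n=n^{-\theta_{\rm ad}+o(1)}$.*

*Proof.* Let $\theta=\theta_{\rm ad}$, and let $m$ be as in Prop. 3.1. Since $\alpha v_s\le1$ and $m=O(\log n)$,
$$\bar V:=\max_{0\le t\le m}\alpha^tV_t=n^{o(1)}.$$

*Upper bound.* An admissible $\delta$ has $E_w\delta^{1/\theta}\le1/n$, because $1/\theta\ge2$. Hölder's inequality gives $[f]_{w,n}\le n^{-\theta}\|f\|_{s,w}$. Use this for words of length at most $m$, and use $[f]_{w,n}\le E_wf$ for longer words. We obtain
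$$\Lambda_n\le\alpha^{-1}m\bar Vn^{-\theta}+1/n.$$

*Lower bound.* The case $\theta=1/2$ follows from $\Lambda_n\ge n^{-1/2}$. Otherwise $\alpha v_s=1$, and so $\alpha^mV_m\ge1$. Put $z(h)=\alpha^{|h|}\|\pi(h)\|_{s,w}$, and choose $w$ and $\mathbf x$ such that
$$\sum_{\ell\in\mathcal H_m(\mathbf x)}z(\ell)\ge\tfrac12.\tag{9}$$
We discard words with $z(h)=0$. The sum of $z$ over any one level up to $m$ is at most $\bar V$.

Fix $\eta>0$ and define
$$\iota_h(\pi)=\frac{\pi(h)^s}{E_w\pi(h)^s},\qquad E_h=\{\pi:n\le\iota_h(\pi)\le n^{1+\eta}\},\qquad\chi(h)=E_w[\iota_h\mathbf 1_{E_h}].$$
By Markov's inequality $w(E_h)\le1/n$, so $\mathbf 1_{E_h}$ is admissible. On $E_h$ we have $\iota_h^{1/s}\ge n^{-(1+\eta)\theta}\iota_h$. Hence
$$\Lambda_n\ge(1-\alpha)\,n^{-(1+\eta)\theta}\sum_{1\le|h|\le m}z(h)\chi(h).\tag{10}$$
It remains to show that the last sum is at least $n^{-o(1)}$.

Call $h$ *light* if $z(h)\le n^{-\eta/s}z(h^-)$, where $h^-$ is its parent. For each policy $\pi$ and each word $\ell$ of length $m$, one of the following holds:

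1. $\iota_\ell(\pi)<n$;
2. some prefix of $\ell$ is light;
3. $\pi\in E_h$ for some prefix $h$ of $\ell$.

Indeed, if case 1 fails, take the first prefix $h$ with $\iota_h\ge n$. If $\pi\notin E_h$, then $\iota_h/\iota_{h^-}>n^\eta$. Since $\pi(h)\le\pi(h^-)$, this forces $h$ to be light.

We split the sum in (9) into these three cases, using the triangle inequality in $L^s(w)$.

In case 1 we have $\pi(\ell)\le n^{1/s}\|\pi(\ell)\|_{s,w}$. By Hölder's inequality and $\alpha^m\le1/n$, the contribution is at most
$$\sum_\ell\big(\alpha^mn^\theta E_w\pi(\ell)\big)^{1/s}z(\ell)^\theta\le n^{-1/s^2}\bar V^\theta\to0.$$

In case 2, by (3), the contribution is at most
$$\bar V\sum_{h\text{ light}}z(h)\le km\bar V^2n^{-\eta/s}\to0.$$

In case 3, by (3) and Hölder's inequality, the contribution is at most
$$\bar V\sum_hz(h)\chi(h)^{1/s}\le\bar V(m\bar V)^\theta\Big(\sum_hz(h)\chi(h)\Big)^{1/s}.$$
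By (9) this is at least $1/4$ for large $n$. So $\sum_hz(h)\chi(h)\ge n^{-o(1)}$. Insert this in (10) and let $\eta\to0$. □

**Theorem 3.3.** *Under Assumption 2.2, $R_n^{\rm ad}=n^{-\theta_{\rm ad}+o(1)}$.*

*Proof.* Combine Props. 3.1 and 3.2. The extra factors in Prop. 3.1(ii) are bounded by powers of $\log n$, and $R_n^{\rm ad}$ is nonincreasing in $n$. □

**Remark 3.2.** The proof of Prop. 3.1(i) uses only that at most $n$ costs are observed. It remains valid when the transitions are known and any state can be queried. A simulator therefore does not improve the exponent $\theta_{\rm ad}$. □

## 4 Applications and Extensions

### 4.1 Equivalence with Online Learnability

We begin with a way to bound $v_s$ from below. Say that $\Pi$ *orders* $(q_1,\dots,q_j)$ if, for all $N$ and $\eta>0$, there are $\pi_1,\dots,\pi_N\in\Pi$ with the following property. For every division of $\{1,\dots,N\}$ into $j$ nonempty consecutive blocks, there is an observation at which the policies of block $l$ are within $\eta$ of $q_l$, for every $l$. The next lemma is a Rényi version of Horstein's feedback scheme [Hor63].

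**Lemma 4.1.** *If $\Pi$ orders $(q_1,\dots,q_j)$, then $v_s\ge c_s(\{q_1,\dots,q_j\})$ for $1<s<\infty$.*

*Proof.* Consider ideal policies $\pi_u$, $u\in[0,1]$, with the Lebesgue prior. An ideal observation divides $[0,1]$ into $j$ intervals, and $\pi_u$ plays $q_l$ when $u$ lies in the $l$th interval.

Fix positive weights $w_l$ with sum one. After a word $h$, choose intervals that carry the fractions $w_l$ of the measure $\pi_u(h)^s\,du$. If this measure vanishes, choose equal intervals. Action $a$ then multiplies the $L^s$ norm of $\pi_u(h)$ by $\bar q(a)=(\sum_lw_lq_l(a)^s)^{1/s}$. So the norms at depth $t$ sum to $(\sum_a\bar q(a))^t$.

Only finitely many endpoints occur up to depth $t$. Round them to multiples of $1/N$, and use the actual policies with the uniform prior. Letting $N\to\infty$ and $\eta\to0$ gives $V_t\ge(\sum_a\bar q(a))^t$. Take the supremum over the weights and use (2). □

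Consider a complete binary tree whose nodes carry triples $(x,a,u)$. It is *$\gamma$-shattered* if every branch has a policy with $\pi(a|x)\ge u+\gamma/2$ at its right turns and $\pi(a|x)\le u-\gamma/2$ at its left turns. We call $\Pi$ *online learnable* if, for each $\gamma>0$, such trees have bounded depth. This is finiteness of the sequential fat-shattering dimensions, which characterizes online learnability under absolute loss (Rakhlin et al. [RST15]).

**Theorem 4.1.** *For any class $\Pi$, the following are equivalent.*

*(i) $\Pi$ is online learnable.*

*(ii) Every persistent set is a singleton.*

*(iii) The conclusion of Theorem 3.1(i) holds under Assumption 2.1 for all $\alpha<1$ and $\lambda\in[0,1]$.*

*Under Assumption 2.2, they are also equivalent to each of the following.*

*(iv) $R_n^{\rm pre}=n^{-1/2+o(1)}$ for every $\alpha<1$.*

*(v) $R_n^{\rm ad}=n^{-1/2+o(1)}$ for every $\alpha<1$.*

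*Proof.* Statement (ii) is equivalent to $c_s=1$, for any one $s>1$. So Theorem 3.1 gives (ii)⇔(iii), and Theorem 3.2 gives (ii)⇔(iv). Since $v_s\le c_s$, Theorem 3.3 gives (ii)⇒(v).

A persistent pair yields $\gamma$-shattered trees of every depth for some $\gamma>0$. Hence (i)⇒(ii).

Conversely, suppose that there are $\gamma$-shattered trees of every depth $m$. Turn each into an MDP by moving right exactly when the node's action $a$ is played. The policy of a branch makes each required right turn with probability at least $u+\gamma/2$. It makes each required left turn with probability at least $1-u+\gamma/2$. Summing over branches gives $\langle\sup_\pi\pi(\cdot)\rangle_m\ge(1+\gamma)^m$. By (4), $c_\infty>1$. Hence (ii)⇒(i).

It remains to prove (v)⇒(ii). We use the argument of Shelah and Hodges that extracts thresholds from trees; see [ALMM19], and [DG22] for real values. It rests on the following fact [ALMM19]. If the inner nodes of a complete binary tree are colored with a fixed finite set of colors, there is a monochromatic embedded complete subtree whose depth tends to infinity with the depth of the tree.

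Let $\{q,q'\}$ be persistent, with $\|q-q'\|=2\gamma>0$. Fix $\eta>0$ and a finite $\eta$-net of $\Delta$. Take a very deep tree witnessing the shattering within $\eta$, with a policy at each leaf.

Choose a leaf policy $\pi_1$. Color each node $x$ by a net point within $\eta$ of $\pi_1(\cdot|x)$. Pass to a monochromatic subtree, with color $y_1$ and root $x_1$. Choose $q_1\in\{q,q'\}$ with $\|q_1-y_1\|\ge\gamma$. Repeat the construction in the half of this subtree that corresponds to $q_1$.

We obtain an arbitrarily long sequence in which $\pi_i(\cdot|x_j)$ is within $\eta$ of $y_i$ for $i\le j$, and within $\eta$ of $q_j$ for $i>j$. By the pigeonhole principle, we may assume that the pair $(y_i,q_i)$ is constant along it.

Let $\eta\to0$ and the length tend to infinity, along a subsequence on which this pair converges. Then $\Pi$ orders a pair of distinct distributions. By Lemma 4.1, $v_2>1$. Thus $\theta_{\rm ad}<1/2$ for $\alpha>1/v_2$, and (v) fails. □

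### 4.2 Two Policy Classes

Let an observation assign a vector $x(a)\in\Re^{d_0}$ to each action, with $d_0\ge2$, and allow all such observations. Fix $\epsilon\in[0,1)$. Let $q_a$ put mass $1-\epsilon+\epsilon/k$ on $a$ and mass $\epsilon/k$ on each other action. The *linear $\epsilon$-greedy policy* with parameter $r\in\Re^{d_0}$ plays $q_a$, where $a$ is the first minimizer of $x(a)'r$.

**Proposition 4.1.** *The linear $\epsilon$-greedy class satisfies Assumption 2.2. For $1<s<\infty$,*
$$v_s=c_s=k^{\theta}\big((1-\epsilon+\epsilon/k)^s+(k-1)(\epsilon/k)^s\big)^{1/s},\qquad c_\infty=k(1-\epsilon)+\epsilon.$$

*Proof.* Each condition $\pi(a|x)>u$ is determined by $k-1$ linear inequalities in $r$. So $N$ such conditions have polynomially many patterns, and the pseudo-dimension is finite.

Every persistent set lies in $K=\{q_a:a\in A\}$. Uniform $\mu$ in the definition of $c_s(K)$, and uniform $w$ in (2), show that $c_s(K)$ has the displayed value.

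Number the actions $1,\dots,k$, and take the parameters $r_i=(1,i,0,\dots,0)$. Given half-integers $u_1<\dots<u_{k-1}$, choose $x$ with $x(l)'r_i=\sum_{j<l}(u_j-i)$. The minimizer is the index of the block containing $i$. So $\Pi$ orders $K$, and Lemma 4.1 gives $c_s(K)\le v_s\le c_s\le c_s(K)$.

Finally, $c_s\le c_\infty\le c_\infty(K)$, and $c_s(K)\to c_\infty(K)$ as $s\to\infty$. □

For example, with four actions and $\epsilon=0.1$, the threshold for uniform convergence is $\lambda\alpha=1/3.7$. For this class, adaptive exploration does not improve the exponent. The next class behaves differently.

Let $A=\{+,-\}$, and let $\mathcal X$ be the set of finite strings over $A$. Fix $p\in(1/2,1)$. For an infinite string $y$, let $\pi_y$ act as follows. If $x$ is a prefix of $y$, it plays the next symbol of $y$ with probability $p$. Otherwise it plays uniformly.

**Proposition 4.2.** *The class $\{\pi_y\}$ has pseudo-dimension one, and for $1<s<\infty$,*
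$$v_s<c_s=2^\theta\big(p^s+(1-p)^s\big)^{1/s}.$$
*Consequently, if $2\alpha^2(p^2+(1-p)^2)>1$, then $\theta_{\rm ad}>\theta_{\rm pre}$.*

*Proof.* Let $[x]$ be the cylinder of strings with prefix $x$. Each set $\{y:\pi_y(a|x)>u\}$ is trivial, a cylinder, or the complement of a cylinder. Two cylinders are nested or disjoint, so two such sets cannot produce four patterns. The pseudo-dimension is therefore one.

The policies use three distributions: $q_+$, $q_-$ and the uniform $q_0$. The pair $\{q_+,q_-\}$ is persistent. Uniform $\mu$, and equal weights on this pair, give the value of $c_s$.

For a prior and an observation $x$, let $(w_+,w_-,w_0)$ be the masses of $[x+]$, of $[x-]$ and of the remaining strings. The one-step sum is
$$\sum_a\big(w_+q_+(a)^s+w_-q_-(a)^s+w_02^{-s}\big)^{1/s}.$$
This function is continuous. By Hölder's inequality it is at most $c_s$, with equality only at $(\frac12,\frac12,0)$.

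Suppose that $V_2=c_s^2$. Along a maximizing sequence, the masses at the first observation $x$ tend to $(\frac12,\frac12,0)$. So do the masses at the observation $x'$ that follows action $+$, computed under the prior tilted by $\pi(+|x)^s$.

The tilted masses of $[x+]$ and $[x-]$ tend to $\bar p$ and $1-\bar p$, where
$$\bar p=\frac{p^s}{p^s+(1-p)^s}\in(\tfrac12,1).$$
The tilted mass of $[x']$ tends to one, so eventually $[x']$ meets both cylinders. Then $x'$ is a prefix of $x$, possibly $x$ itself. One of $[x'+]$ and $[x'-]$ therefore contains $[x+]$, and its mass cannot tend to $1/2$.

This contradiction shows that $v_s\le V_2^{1/2}<c_s$.

The condition on $\alpha$ says that $\alpha c_2>1$. So $\theta_{\rm pre}<1/2$, and at this exponent $\alpha v_s<\alpha c_s=1$. By continuity, $\theta_{\rm ad}>\theta_{\rm pre}$. □

For this class and these discount factors, every scheme that fixes its behavior policies in advance loses a power of $n$, even with unlimited memory within episodes.

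## 5 Discussion

The results identify two separate obstacles to reusing data. The first belongs to the algorithm. Untruncated traces are governed by the capacity of order $\infty$, whereas truncated weights are governed by orders between one and two. The second belongs to the off-policy design itself: fixing the exploration in advance replaces $v_s$ by $c_s$. For classes of finite pseudo-dimension, online learnability removes both obstacles at every discount factor.

Several questions remain open. We have not decided the boundary case $\lambda\alpha c_\infty=1$, nor the subpolynomial factors in Theorems 3.2 and 3.3. The minimax results assume restarts, and the lower bounds allow distinct states to share an observation. Our adaptive procedure changes its behavior policy $O(\log n)$ times, and we do not know whether a bounded number of changes can attain $\theta_{\rm ad}$. Finally, the procedures are not computationally efficient in general. Recursive versions for structured classes would be useful.
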